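# Symmetric rank one matrices without uniform linear independence: error bounds, and convergence along paths of finite length

Claude

*Autonomous unpublished manuscript*

Conn, Gould and Toint proved that the Symmetric Rank One matrices converge to the true Hessian if that Hessian is Lipschitz continuous, the iterates converge, the steps are uniformly linearly independent and no update is skipped. This paper analyses the same safeguarded update without the last two hypotheses. The error at every iteration is bounded in terms of the steps that pass the safeguard. This bound contains their theorem, and makes its constant linear instead of exponential in the length of the independence window, which is the best possible order. If the path of the iterates has finite length, the matrices always converge, and the error in their limit is confined to an explicit subspace. For Q-linearly convergent iterates, no estimate built from the accepted secant pairs has a better worst-case error, apart from a factor depending on the dimension, the safeguard and the rate. For such iterates, and runs without skipping, we also find a necessary and sufficient condition for recovery of the Hessian to be guaranteed.

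*Key words:* Quasi-Newton updates, symmetric rank one, convergence theory, optimal error bounds.

## 1. Introduction

A quasi-Newton method for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

learns the curvature of $f$ from the gradients at its iterates $x_k$, and stores what it has learnt in a symmetric matrix $B_k$. It is natural to ask how close this matrix comes to the Hessian $H(x)=\nabla^2f(x)$. With

$$s_k=x_{k+1}-x_k,\qquad y_k=\nabla f(x_{k+1})-\nabla f(x_k),\qquad r_k=y_k-B_ks_k, \tag{2}$$

we study the question for the Symmetric Rank One (SR1) formula

$$B_{k+1}=B_k+\frac{r_kr_k^T}{r_k^Ts_k}. \tag{3}$$

As is customary, the update is skipped unless

$$|r_k^Ts_k|\ge c_1\|r_k\|\,\|s_k\| \tag{4}$$

for a fixed $c_1\in(0,1)$.

The basic result is due to Conn, Gould and Toint [5]. Suppose that $H$ is Lipschitz continuous, that $x_k\to x_*$, that (4) always holds, and that any $m+1$ consecutive normalized steps contain a uniformly well conditioned basis. Then $B_k\to H(x_*)$, with an error constant that grows like $(1+2/c_1)^m$. Those authors explain that the independence hypothesis can fail. They ask for an analysis that avoids it, which they expect to be very difficult.

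We give such an analysis here, for functions with a Lipschitz Hessian. It rests on the following property of the update. Once a secant equation has been imposed, its later violation is bounded by a multiple of the distance travelled since. The multiple depends on $n$, $c_1$ and the Lipschitz constant, but neither on the number of intervening updates nor on the size of the matrices. This leads to three results.

- For any convergent sequence of iterates, with skipping allowed, $\|B_k-H(x_*)\|$ is bounded in terms of a single geometric quantity $\omega_k$. Under the hypotheses of [5], the error constant becomes $O(m\,c_1^{-2(n-1)})$. For fixed $n\ge2$, this order is attained for long windows and small $c_1$.
- If $\sum\|s_k\|<\infty$, the matrices converge, whatever the directions of the steps and however many updates are skipped. The limit agrees with $H(x_*)$ on the orthogonal complement of an explicit subspace.
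- If the iterates converge Q-linearly, the error bound is optimal up to a constant factor among all estimates based on the accepted pairs $(s_j,y_j)$. In runs without skipping, recovery of the Hessian is then guaranteed exactly when no hyperplane through $x_*$ lies within $O(\|x_k-x_*\|^2)$ of the iterates.

Section 2 states the assumptions and reviews earlier work. Section 3 proves the error bound and the convergence theorem. Section 4 constructs the examples that establish optimality.

## 2. Assumptions and earlier results on the Hessian approximations

We work with the algorithmic model of [5].

**Algorithm 1.** A point $x_0$ and a symmetric matrix $B_0$ are given, and $k=0$.

*Step 1.* Choose any $s_k\ne0$ and put $x_{k+1}=x_k+s_k$.

*Step 2.* Form $y_k$ and $r_k$ from (2).

*Step 3.* If $r_k\ne0$ and (4) holds, obtain $B_{k+1}$ from (3). Otherwise put $B_{k+1}=B_k$.

*Step 4.* Replace $k$ by $k+1$ and return to Step 1.

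We add three comments.

(i) The steps need not be related to $B_k$. No definiteness is required, and the limit of the iterates need not be stationary.

(ii) We call iteration $k$ *accepted* if (4) holds, and *skipped* otherwise. The set of accepted iterations is denoted by $\mathcal U$. It includes those with $r_k=0$, and $B_{k+1}s_k=y_k$ for every $k\in\mathcal U$.

(iii) Norms are Euclidean for vectors and spectral for matrices. We write $\hat s_k=s_k/\|s_k\|$ and $t_+=\max[t,0]$. The singular values of $X$ are $\sigma_1(X)\ge\dots\ge\sigma_n(X)$.

Each result below names the assumptions it uses. The first four are those of [5].

**(AS.1)** $f\in C^2(\mathbb R^n)$.

**(AS.2)** For some $c_2>0$ and all $x,z\in\mathbb R^n$,

$$\|H(x)-H(z)\|\le c_2\|x-z\|. \tag{5}$$

**(AS.3)** The iterates have a limit $x_*$.

**(AS.4)** There are $c_3>0$, $k_0$ and $m\ge n$ such that, for every $k\ge k_0$, some indices $k\le k_1<\dots<k_n\le k+m$ satisfy

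$$\sigma_n\big([\hat s_{k_1},\dots,\hat s_{k_n}]\big)\ge c_3. \tag{6}$$

The next two require no independence of the steps.

**(AS.5)** The path has finite length, that is,

$$\ell_j\overset{\rm def}{=}\sum_{i\ge j}\|s_i\|<\infty. \tag{7}$$

**(AS.6)** (AS.5) holds and, for some $\gamma\in(0,1]$,

$$\|x_i-x_j\|\ge\gamma\ell_j\quad\text{whenever } i>j. \tag{8}$$

Assumption (AS.5) implies (AS.3), and holds for all R-linearly convergent sequences. Assumption (AS.6) is used only for lower bounds. It implies

$$\gamma\ell_j\le\|s_j\|\le\ell_j,\qquad \gamma\ell_j\le\|x_j-x_*\|\le\ell_j. \tag{9}$$

It is satisfied if $\|x_{k+1}-x_*\|\le q\|x_k-x_*\|$ for all $k$, with $q<1$. Indeed, we then have

$$\|x_i-x_j\|\ge(1-q)\|x_j-x_*\|\quad(i>j),\qquad \ell_j\le\frac{1+q}{1-q}\|x_j-x_*\|.$$

The contraction may be measured in any norm, at the price of changing $\gamma$. It is needed only for large $k$ if the points $x_*,x_0,x_1,\dots$ are distinct.

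On a quadratic function, the SR1 update preserves all earlier secant equations, and so finds the Hessian after $n$ independent, well defined updates (Fiacco and McCormick [6]). Lemma 1 of [5] is a perturbed version of this property, in which a factor $1+2/c_1$ is lost at each iteration. Theorem 2 of [5] deduces from (AS.1)–(AS.4), when no update is skipped, that for $k\ge k_0$

$$\|B_{k+m+1}-H(x_*)\|\le c_5\varepsilon_k,\qquad \varepsilon_k\overset{\rm def}{=}\max_{k\le i\le k+m+1}\|x_i-x_*\|, \tag{10}$$

where

$$c_5=\frac{c_2\sqrt n}{c_3}\left(\frac2{c_1}\Big(\frac2{c_1}+1\Big)^m+1\right). \tag{11}$$

The closest later work that we know is that of Arguillère [1]. He replaces the Hessians by an arbitrary convergent sequence of symmetric matrices. He also obtains convergence on those vectors that are uniformly bounded combinations of any $m+1$ consecutive normalized steps. His analysis still needs a fixed window and (4) at every iteration, and its constant is exponential in $m$. Uniform linear independence continues to be invoked in recent applications such as [10].

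Khalfan, Byrd and Schnabel [9] found that (AS.4) often fails in computations. They proved $(n+1)$-step superlinear convergence of the iterates without it, for line search methods in [9] and trust region methods in [3]. Both analyses assume that $\{B_k\}$ is bounded, and neither proves that it converges. The explicit rates in [11, 14] concern strongly convex problems and matrices that are kept above the Hessian, with specially chosen update directions in [11].

For the BFGS and DFP updates with unit steps, Ge and Powell [7] proved that the matrices converge, not necessarily to $H(x_*)$, when the iterates tend to a nondegenerate minimizer. They need no independence assumption. Theorem 4 below includes a counterpart for SR1 with arbitrary steps of finite total length. Other convergence results for rank-two updates are given by Boggs and Tolle [2].

Some of our tools have familiar origins. Spectral potential functions are standard in quasi-Newton theory [4], and have been applied to SR1 when the error matrix is semidefinite [11, 14]. The use of determinants to control pivots goes back to Wilkinson [13]. Lower bounds based on two indistinguishable functions are standard in complexity theory [12]. The truncated potential $\Psi_u$ of the next section appears to be new.

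## 3. The Symmetric Rank One update along arbitrary steps

Define

$$\kappa=\frac1{c_1},\qquad\theta=3\kappa^2,\qquad\Gamma=\sum_{i=1}^n\theta^{i-1}\le\frac32\Big(\frac3{c_1^2}\Big)^{n-1}. \tag{12}$$

We use the inequalities of Weyl and Mirsky for singular values [8, Sections 3.3 and 3.4]. For any $X$ and $Y$ one has $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|$. If $X-Y$ has rank one, then also

$$\sigma_{i+1}(X)\le\sigma_i(Y)\quad(i<n),\qquad \sum_{i=1}^n|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|. \tag{13}$$

We begin with the effect of a single update on an error matrix. In the first two lemmas, $F$ is symmetric, $s$ is a unit vector, and

$$d=s^TFs,\qquad |d|\ge c_1\|Fs\|>0,\qquad G=F-\frac{Fss^TF}{d}. \tag{14}$$

We put $a_i=\sigma_i(F)$, $b_i=\sigma_i(G)$ and $\rho=\|G-F\|$. Then $\rho=\|Fs\|^2/|d|\le\kappa^2|d|$. Also $b_n=0$, because $Gs=0$.

The update may increase some singular values. The first lemma shows that it must decrease others, below any prescribed level $T$.

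**Lemma 1.** *Assume* (14). *Then, for every vector $u$,*

$$\|Gu\|\le\kappa\|Fu\|, \tag{15}$$

*and, for every $T\ge0$,*

$$\min[\rho,T]\le2\kappa^2P(T),\qquad\text{where } P(T)\overset{\rm def}{=}\sum_{i=1}^n(\min[a_i,T]-b_i)_+. \tag{16}$$

**Proof.** Write $Fs/d=s+w$ and $Fu=\zeta s+z$, with $w$ and $z$ orthogonal to $s$. Then $1+\|w\|^2\le\kappa^2$ and $Gu=z-\zeta w$. Hence

$$\|Gu\|\le\|z\|+|\zeta|\,\|w\|\le(1+\|w\|^2)^{1/2}\|Fu\|,$$

which gives (15).

If $T\le a_n$, the last term of $P(T)$ equals $T$, and (16) is clear. For $T>a_n$ we show that

$$|d|\le P(T)\,(1+\rho/T). \tag{17}$$

The argument for (17) uses only $d\neq0$, and not the angle condition in (14).

Suppose first that $F$ is nonsingular. In an orthonormal basis starting with $s$, the matrix $G$ is the direct sum of a zero entry and the Schur complement of the pivot $d$ in $F$. Thus

$$a_1\cdots a_n=|d|\,b_1\cdots b_{n-1}.$$

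By (13), the intervals $(b_i,a_i)$ with $b_i<a_i$ are disjoint and have total length at most $\rho$. The lowest one is $(0,a_n)$. The number $P(t)$ is the length of the part of their union that lies in $(0,t)$. Discarding the factors $a_i/b_i\le1$, we get

$$\log\frac{|d|}{a_n}=\sum_{i<n}\log\frac{a_i}{b_i}\le\int_{a_n}^\infty\frac{P'(t)}t\,dt .$$

On $[a_n,T]$ we use $t\ge P(t)$, and on $[T,\infty)$ we use $t\ge T+P(t)-P(T)$. Since $P(a_n)=a_n$ and $P\le\rho$, the integral is at most

$$\log\frac{P(T)}{a_n}+\log\frac{T+\rho}T.$$

This proves (17). If $F$ is singular, apply (17) to $F+\eta I$ for small $\eta\neq0$, and let $\eta\to0$. All the quantities involved are continuous because $d\ne0$.

Finally, (17) and $\rho\le\kappa^2|d|$ give $\kappa^2P(T)\ge\rho T/(\rho+T)\ge\frac12\min[\rho,T]$. □

We therefore give the greatest weight to the smallest singular values. For a symmetric $X$ and a unit vector $u$, let

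$$\Psi(X)=\sum_{i=1}^n\theta^{i-1}\sigma_i(X),\qquad \Psi_u(X)=\sum_{i=1}^n\theta^{i-1}\min[\sigma_i(X),\|Xu\|]. \tag{18}$$

By Weyl's inequality, both functions are Lipschitz continuous with constant $\Gamma$. The truncation in $\Psi_u$ ensures that

$$\|Xu\|\le\Psi_u(X)\le\Gamma\|Xu\|, \tag{19}$$

however large $X$ may be in other directions.

**Lemma 2.** *Assume* (14). *Then, for every unit vector $u$,*

$$\Psi_u(G)\le\Psi_u(F). \tag{20}$$

*Moreover,*

$$\Psi(G)\le\Psi(F)-\frac{\rho}{2\kappa^2}. \tag{21}$$

**Proof.** Put $\tau=\|Fu\|$ and $\tau'=\max[\tau,\|Gu\|]$. By (15) and the definition of $\rho$,

$$0\le\tau'-\tau\le\min[\rho,\kappa\tau].$$

Let $p_i\ge0$ and $q_i\ge0$ be the positive and negative parts of $\min[b_i,\tau']-\min[a_i,\tau]$. Then

$$\Psi_u(G)-\Psi_u(F)\le\sum_i\theta^{i-1}(p_i-q_i),\qquad q_i=(\min[a_i,\tau]-b_i)_+,\qquad p_n=0.$$

We claim that, for $j<n$,

$$p_j\le2\kappa^2\sum_{i>j}\kappa^{i-j-1}q_i. \tag{22}$$

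*Case 1: $a_{j+1}\le\tau$.* We have $p_j\le b_j$ and $p_j\le\max[\,|b_j-a_j|,\tau'-\tau]\le\rho$. So (16) gives $p_j\le2\kappa^2P(b_j)$. The terms of $P(b_j)$ with $i\le j$ vanish. For $i>j$ we have $a_i\le\tau$, so the $i$th term is at most $(a_i-b_i)_+=q_i$. This proves (22).

*Case 2: $a_{j+1}>\tau$.* Now $\min[a_j,\tau]=\tau$, and therefore

$$p_j\le\tau'-\tau\le\kappa\min[\rho,\tau].$$

Let $T=\min[b_{j+1},\tau]$, so that $\tau=T+q_{j+1}$. By (16),

$$p_j\le\kappa q_{j+1}+\kappa\min[\rho,T]\le\kappa q_{j+1}+2\kappa^3P(T).$$

The terms of $P(T)$ with $i\le j+1$ vanish. Each remaining term is at most $q_i$, because $T\le\tau$. Again (22) follows.

Multiplying (22) by $\theta^{j-1}$ and summing a geometric series, we find

$$\sum_j\theta^{j-1}p_j\le\frac{2\kappa^2}{\theta-\kappa}\sum_i\theta^{i-1}q_i\le\sum_i\theta^{i-1}q_i.$$

This proves (20).

For (21), take instead $p_i=(b_i-a_i)_+$ and $q_i=(a_i-b_i)_+$. As in Case 1,

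$$p_j\le\min[\rho,b_j]\le2\kappa^2\sum_{i>j}q_i.$$

Since $\theta-1\ge2\kappa^2$, it follows that $\sum_j\theta^{j-1}p_j\le\sum_i(\theta^{i-1}-1)q_i$. Hence

$$\Psi(F)-\Psi(G)\ge\sum_iq_i\ge P(\rho)\ge\frac{\rho}{2\kappa^2}.\qquad\square$$

The next result replaces Lemma 1 of [5].

**Lemma 3.** *Assume* (AS.1) *and* (AS.2). *In any run of Algorithm 1, for all $j\in\mathcal U$ and all $k>j$,*

$$\|(B_k-H(x_k))\hat s_j\|\le c_2\min[\Gamma,\kappa^{k-j-1}]\sum_{i=j}^{k-1}\|s_i\|. \tag{23}$$

**Proof.** Let $H_i=\int_0^1H(x_i+ts_i)\,dt$, so that $y_i=H_is_i$, and set

$$E_i=B_i-H(x_i),\qquad F_i=B_i-H_i,\qquad G_i=B_{i+1}-H_i.$$

By (5),

$$\|F_i-E_i\|\le\tfrac12c_2\|s_i\|,\qquad\|E_{i+1}-G_i\|\le\tfrac12c_2\|s_i\|. \tag{24}$$

Since $r_i=-F_is_i$, either $G_i=F_i$, or (14) holds with $F=F_i$, $s=\hat s_i$ and $G=G_i$.

Take $u=\hat s_j$. In both cases (20), (24) and the Lipschitz continuity of $\Psi_u$ give

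$$\Psi_u(E_{i+1})\le\Psi_u(E_i)+\Gamma c_2\|s_i\|.$$

As $j\in\mathcal U$, we have $G_ju=0$. Thus $\|E_{j+1}u\|\le c_2\|s_j\|$, and $\Psi_u(E_{j+1})\le\Gamma c_2\|s_j\|$ by (19). Summing over $j<i<k$ and using (19) again, we obtain (23) with the factor $\Gamma$.

Similarly, (15) and (24) give $\|E_{i+1}u\|\le\kappa(\|E_iu\|+c_2\|s_i\|)$. This yields the factor $\kappa^{k-j-1}$. □

The same proof applies when $y_i=H_is_i$ for arbitrary symmetric matrices $H_i$, as in [1]. It then gives

$$\|(B_k-H_{k-1})\hat s_j\|\le\Gamma\sum_{i=j}^{k-2}\|H_{i+1}-H_i\|.$$

To state the main theorem, we measure how well the accepted steps have explored each direction. Under (AS.3), let

$$\ell_{j,k}=\sum_{i=j}^{k-1}\|s_i\|+\|x_k-x_*\|,\qquad \omega_k=\min_{\|v\|=1}\ \max_{j\in\mathcal U,\ j<k}\frac{|v^T\hat s_j|}{\ell_{j,k}}. \tag{25}$$

Under (AS.5), we have $\ell_{j,k}\le\ell_j$, and we also define the linear subspace

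$$\mathcal N=\Big\{v\in\mathbb R^n:\ \sup_{j\in\mathcal U}\frac{|v^T\hat s_j|}{\ell_j}<\infty\Big\}. \tag{26}$$

A maximum or supremum over the empty set is taken to be zero.

**Theorem 4.** *Assume* (AS.1)–(AS.3) *for a run of Algorithm 1. Then, for every $k$,*

$$\omega_k\,\|B_k-H(x_*)\|\le\Gamma c_2. \tag{27}$$

*If* (AS.5) *also holds, then*

$$\sum_{k=0}^\infty\|B_{k+1}-B_k\|\le2\kappa^2\Gamma\big(\|B_0-H(x_0)\|+c_2\ell_0\big), \tag{28}$$

*so that $\{B_k\}$ has a limit $B_*$. This limit satisfies*

$$\|(B_*-H(x_*))\hat s_j\|\le\Gamma c_2\ell_j\quad(j\in\mathcal U),\qquad \operatorname{range}(B_*-H(x_*))\subseteq\mathcal N. \tag{29}$$

*In particular, $B_*$ and $H(x_*)$ agree on $\mathcal N^\perp$, and they are equal if $\mathcal N=\{0\}$.*

**Proof.** Lemma 3 and (5) give, for $j\in\mathcal U$ and $k>j$,

$$\|(B_k-H(x_*))\hat s_j\|\le c_2\min[\Gamma,\kappa^{k-j-1}]\,\ell_{j,k}. \tag{30}$$

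Let $v$ be a unit eigenvector of $B_k-H(x_*)$ for an eigenvalue of largest modulus. Then

$$\|B_k-H(x_*)\|\,|v^T\hat s_j|\le\|(B_k-H(x_*))\hat s_j\|. \tag{31}$$

Dividing by $\ell_{j,k}$ and maximizing over $j$ proves (27).

In the notation of the previous proof, (21) and (24) imply that, at every iteration,

$$\Psi(E_{i+1})\le\Psi(E_i)-\frac{\|B_{i+1}-B_i\|}{2\kappa^2}+\Gamma c_2\|s_i\|.$$

Since $\Psi\ge0$ and $\Psi(E_0)\le\Gamma\|E_0\|$, summation gives (28).

The first part of (29) follows on letting $k\to\infty$ in (30). If $v=(B_*-H(x_*))z$, it shows that $|v^T\hat s_j|\le\Gamma c_2\|z\|\ell_j$ for all $j\in\mathcal U$. Hence $v\in\mathcal N$. The last assertion follows from the symmetry of $B_*-H(x_*)$. □

Thus the boundedness of the matrices is automatic in Algorithm 1 when the path has finite length. We next return to the setting of [5], where finite length is not assumed.

**Corollary 5.** *Assume* (AS.1)–(AS.4), *where the indices $k_1,\dots,k_n$ in* (6) *can be chosen in $\mathcal U$. Then, for $k\ge k_0$,*

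$$\|B_{k+m+1}-H(x_*)\|\le\frac{c_2\sqrt n}{c_3}\,(2m+3)\min[\Gamma,\kappa^m]\;\varepsilon_k. \tag{32}$$

**Proof.** By (6), every unit vector $v$ satisfies $|v^T\hat s_j|\ge c_3/\sqrt n$ for some $j\in\{k_1,\dots,k_n\}$. For this $j$ we have $\ell_{j,k+m+1}\le(2m+3)\varepsilon_k$. Now apply (30) and (31) at iteration $k+m+1$. □

The constant in (32) is smaller than (11) for every $m\geq1$, since $(2m+3)\kappa^m<2\kappa(2\kappa+1)^m$. It grows only linearly with $m$. The proof uses just one window, so $m$ and $c_3$ may vary with $k$. The right-hand side still tends to zero provided that $m\varepsilon_k/c_3\to0$.

On a path of finite length, windows can be dispensed with altogether.

**Corollary 6.** *Assume* (AS.1), (AS.2) *and* (AS.5). *Then $B_k\to H(x_*)$ in each of the following cases.*

(a) *The cluster points of $\{\hat s_j\}_{j\in\mathcal U}$ span $\mathbb R^n$.*

(b) *Only finitely many updates are skipped, and $|v^T(x_k-x_*)|/\ell_k^2$ is unbounded for every $v\ne0$.*

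(c) *For every symmetric $E\ne0$, some cluster point $u$ of the whole sequence $\{\hat s_k\}$ satisfies $|u^TEu|>c_1\|Eu\|$.*

**Proof.** Let $v\in\mathcal N$, so that $|v^T\hat s_j|\le C\ell_j$ on $\mathcal U$ for some $C$. In case (a), $v$ is orthogonal to all the cluster points because $\ell_j\to0$. In case (b), for large $k$,

$$|v^T(x_k-x_*)|\le C\sum_{j\ge k}\|s_j\|\ell_j\le C\ell_k^2.$$

In either case $v=0$, and Theorem 4 applies.

In case (c), suppose that $E=B_*-H(x_*)\ne0$. Take the corresponding $u$ and a subsequence on which $\hat s_k\to u$. On this subsequence,

$$r_k/\|s_k\|=(H_k-B_k)\hat s_k\to-Eu,$$

so (4) eventually holds there. Then (29) gives $Eu=0$, contrary to the choice of $u$. □

Case (a) allows arbitrarily long gaps between visits to a direction. Case (b) allows the normalized steps to converge to a single vector. Case (c) makes no assumption about skipping, and holds, for example, when every unit vector is a cluster point.

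## 4. Some examples and lower bounds

We first show that (27) and (29) are essentially the best statements possible along any given sequence satisfying (AS.6). We then construct particular sequences that test the constant in (32) and the role of (AS.5).

### 4.1. Functions that the data cannot distinguish

Fix a run of Algorithm 1. For $k\le\infty$, we say that $\tilde f$ *matches $f$ up to $k$* if it is twice continuously differentiable with a Lipschitz Hessian, and

$$\nabla\tilde f(x_{j+1})-\nabla\tilde f(x_j)=y_j\quad\text{for all } j\in\mathcal U,\ j<k.$$

**Theorem 7.** *There is an absolute constant $c_4>0$ such that the following statements hold under* (AS.1), (AS.2) *and* (AS.6).

(a) *Let $k$ be finite, and let $t>0$ satisfy $t\omega_k\le c_4\gamma^3c_2$. Then some $\tilde f$ matches $f$ up to $k$, satisfies* (5) *with constant $2c_2$, and has*

$$\|\nabla^2\tilde f(x_*)-H(x_*)\|=t.$$

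(b) *A symmetric matrix $A$ is the Hessian at $x_*$ of a function matching $f$ up to $\infty$ if and only if $\operatorname{range}(A-H(x_*))\subseteq\mathcal N$.*

*If no update is skipped, the matching functions can be chosen to have the same values and gradients as $f$, at $x_0,\dots,x_k$ in* (a) *and at all the iterates in* (b).

**Proof.** Let $k\le\infty$ and write $x_\infty=x_*$. Suppose that a unit vector $v$ and a number $\omega\ge0$ satisfy

$$|v^T\hat s_j|\le\omega\ell_j\quad(j\in\mathcal U,\ j<k). \tag{33}$$

Set

$$\alpha_j=-\sum_{i\in\mathcal U,\ j\le i<k}v^Ts_i,\qquad h_j=\tfrac12\gamma\ell_j.$$

Then $|\alpha_j|\le\min[\ell_j,\omega\ell_j^2]$. By (8) and (9), the open balls with centres $x_j$ and radii $h_j$ are disjoint, and none contains $x_*$.

Fix a smooth function $\chi$ on $\mathbb R$ that equals 1 on $(-\infty,\frac14]$ and 0 on $[\frac12,\infty)$. Define

$$\phi_j(x)=\chi\Big(\frac{\|x-x_j\|^2}{h_j^2}\Big)\Big(\tfrac12\alpha_j^2+\alpha_jv^T(x-x_j)\Big)$$

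and

$$\phi(x)=\tfrac12\big(v^T(x-x_k)\big)^2-\sum_{j<k}\phi_j(x). \tag{34}$$

By the product rule, there is a constant $C$, depending only on $\chi$, such that the operator norm of the third derivative of $\phi_j$ is at most

$$C\big(\alpha_j^2h_j^{-3}+|\alpha_j|h_j^{-2}\big)\le12C\omega\gamma^{-3}.$$

The supports are disjoint, so the same bound holds for every partial sum of the $\phi_j$. Integration from the boundary of the $j$th ball shows that $\phi_j$ and its first two derivatives are uniformly $O(h_j)$. If the series in (34) is infinite, it therefore converges uniformly together with its first two derivatives.

Put $c_4=1/(12C)$. We have shown that $\phi\in C^2$, that its Hessian has Lipschitz constant at most $\omega/(c_4\gamma^3)$, and that $\nabla^2\phi(x_*)=vv^T$. At the iterates,

$$\phi(x_j)=\tfrac12\big((v^T(x_j-x_k))^2-\alpha_j^2\big),\qquad\nabla\phi(x_j)=\big(v^T(x_j-x_k)-\alpha_j\big)v. \tag{35}$$

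For $j\in\mathcal U$ with $j<k$ we have $\alpha_{j+1}-\alpha_j=v^Ts_j$, and so $\nabla\phi(x_{j+1})=\nabla\phi(x_j)$. Thus $f+t\phi$ matches $f$ up to $k$ for every real $t$. If no update is skipped, then $\alpha_j=v^T(x_j-x_k)$ for $j\le k$, and both expressions in (35) vanish.

For (a), take a minimizing $v$ in (25). Since $\ell_{j,k}\le\ell_j$, condition (33) holds with $\omega=\omega_k$. The function $\tilde f=f+t\phi$ has the required properties.

For (b), suppose that the range condition holds. Then $A-H(x_*)=\sum_i\mu_iv_iv_i^T$ with unit vectors $v_i\in\mathcal N$. Each $v_i$ satisfies (33) with $k=\infty$ and some finite $\omega$. Adding the corresponding functions (34) to $f$, with weights $\mu_i$, gives $\tilde f$.

Conversely, let $\tilde f$ match $f$ up to $\infty$, with $\nabla^2\tilde f(x_*)=A$, and let $L$ be a Lipschitz constant for $\nabla^2(\tilde f-f)$. For $j\in\mathcal U$,

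$$\int_0^1\nabla^2(\tilde f-f)(x_j+ts_j)\,\hat s_j\,dt=0.$$

The segment of integration lies within $\ell_j$ of $x_*$, so $\|(A-H(x_*))\hat s_j\|\le L\ell_j$. The range condition follows as in Theorem 4. □

Consider any rule that estimates the Hessian at $x_*$ from the iterates and the pairs accepted before iteration $k$. It returns the same answer for $f$ and for the function $\tilde f$ of part (a). If $\omega_k>0$, its error is therefore at least

$$\frac{c_4\gamma^3c_2}{2\omega_k}$$

for one of the two functions. The SR1 error bound (27) exceeds this only by the factor $2\Gamma/(c_4\gamma^3)$, which does not depend on $k$ or $f$. If $\omega_k=0$, no rule has a finite worst-case error. When nothing is skipped, the comparison extends to rules that use all the function values and gradients at $x_0,\dots,x_k$.

Part (b) and (29) show that, under (AS.6), $B_*$ is itself the Hessian at $x_*$ of a function matching all the accepted data. They also identify the exact replacement for (AS.4) along such sequences.

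**Corollary 8.** *Let $\{x_k\}$ be a sequence with nonzero steps that satisfies* (AS.6). *The following statements are equivalent.*

(i) *For every $v\ne0$,*

$$\limsup_{k\to\infty}\frac{|v^T(x_k-x_*)|}{\|x_k-x_*\|^2}=\infty. \tag{36}$$

(ii) *$B_k\to H(x_*)$ for every $f$ satisfying* (AS.1) *and* (AS.2) *and every $B_0$ for which Algorithm 1, run along $\{x_k\}$, skips no update.*

**Proof.** By (9) and Corollary 6(b), (i) implies (ii).

Suppose that (36) fails for some $v\ne0$. By (9), $|v^Ts_j|=O(\ell_j^2)=O(\ell_j\|s_j\|)$. Take $f(x)=\frac12\|x-x_*\|^2$ and $B_0=I$. All residuals vanish, so every iteration is accepted and $v\in\mathcal N$. Theorem 7(b) provides a function $\tilde f$ with the same vectors $y_j$ and with $\nabla^2\tilde f(x_*)=I+vv^T$. The run on $\tilde f$ skips no update, but has $B_k=I$ for all $k$. So (ii) fails. □

For instance, $x_k=(2^{-k},3^{-k})$ satisfies (36), whereas $x_k=(2^{-k},4^{-k})$ does not. Both violate (AS.4). Corollary 8, like the theorem of [5], does not assert that (4) will hold. When it fails infinitely often, Theorem 4 and cases (a) and (c) of Corollary 6 remain applicable.

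### 4.2. Sequences that accumulate errors

We now use the function $f(x)=\frac16\|x\|^3$, for which $\nabla f(x)=\frac12\|x\|x$ and $H(0)=0$. At $x\ne0$, its third derivative along a unit vector $w$ is $\frac12(3t-t^3)$, where $t=w^Tx/\|x\|$. Hence (AS.1) and (AS.2) hold with $c_2=1$.

**Theorem 9.** *Let $n\ge2$, $f(x)=\frac16\|x\|^3$ and $0<\beta<c_1^{-2}-1$. There are runs of Algorithm 1, with $x_k\to x_*=0$ and no skipped update, of each of the following kinds.*

(a) *For arbitrarily large $m$, a run that satisfies* (AS.4) *with this $m$ and $c_3=1$, and for which*

$$\limsup_{k\to\infty}\frac{\|B_{k+m+1}-H(x_*)\|}{\varepsilon_k}\ge\frac{\beta^{n-1}m}{36}. \tag{37}$$

(b) *A run in which $\sum\|s_k\|^p<\infty$ for every $p>1$ and every coordinate direction is used infinitely often, but $\{B_k\}$ is unbounded.*

**Proof.** Fix $\epsilon>0$ and write the current matrix as $B=\epsilon(2I+F)$. Given a unit vector $w$ and $\delta\in\{-1,0,1\}$, a *move* consists of two iterations, from $0$ to $2\epsilon(2+\delta)w$ and back. Both have $y=\epsilon(2+\delta)s$. The first residual is $\epsilon(\delta I-F)s$. If the first iteration is accepted, the second residual is zero.

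We use only two kinds of move, and neither involves skipping.

- An *injection* has $\delta=\pm1$ and $Fw=0$. It adds $\delta ww^T$ to $F$.
- An *elimination* has $\delta=0$ and $|w^TFw|\ge c_1\|Fw\|$. It transforms $F$ as in (14), or leaves it unchanged if $Fw=0$.

Let $N$ be a positive integer and $a>0$. Call the pair $(N,a)$ *$j$-feasible* if the following holds whenever $F$ vanishes on a subspace $\mathcal W$ of dimension $j$. For any unit $w\in\mathcal W$ and either sign, some $2N-1$ moves with directions in $\mathcal W$ turn $F$ into $F\pm aww^T$.

Such moves involve only the restriction of $F$ to the invariant subspace $\mathcal W$. Their rules are unchanged by orthogonal transformations of $\mathcal W$, and by reversing the signs of $F$ and $\delta$. It is thus enough to reach one $w$ with one sign. A single injection shows that $(1,1)$ is 1-feasible.

Let $(N,a)$ be $j$-feasible with $j<n$, and let $F$ vanish on a subspace $\mathcal W$ of dimension $j+1$. We first use $2N-1$ moves to make the restriction of $F$ equal to $\mu_1ww^T$, with $\mu_1=a$.

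Suppose that the restriction is $\mu_iww^T$ for some unit $w$, with $\mu_i>0$. Another $2N-1$ moves in $\mathcal W\cap w^\perp$ change it to $\mu_iww^T-azz^T$, where $z$ is a unit vector orthogonal to $w$. For $0\le t\le(\mu_i/a)^{1/2}$, put $s=(ta/\mu_i)w-z$. Then $Fs=a(tw+z)$ and

$$\frac{|s^TFs|}{\|s\|\,\|Fs\|}=\frac{1-t^2a/\mu_i}{(1+t^2)^{1/2}(1+t^2a^2/\mu_i^2)^{1/2}}. \tag{38}$$

This ratio decreases strictly from 1 to 0, so it equals $c_1$ at a unique $t_i>0$. We eliminate along the corresponding $s$. The new restriction has rank one, and its trace is

$$\mu_{i+1}=\mu_i-a+\frac{a(1+t_i^2)}{1-t_i^2a/\mu_i}\ge\mu_i+at_i^2. \tag{39}$$

The construction can therefore be repeated.

The ratio (38) increases with $\mu_i$, so the $t_i$ increase, and $\mu_i\to\infty$ by (39). It also follows from (38) that $t_i^2\le c_1^{-2}-1$, and then that $t_i^2\to c_1^{-2}-1$. Hence $\mu_i\ge\beta ia$ for all large $i$. Reaching $\mu_i$ takes $i(2N-1)+i-1=2iN-1$ moves, so $(iN,\mu_i)$ is $(j+1)$-feasible. By induction, there are $n$-feasible pairs with $N\ge n$ arbitrarily large and

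$$a\ge\beta^{n-1}N.$$

For such a pair we define a *cycle*, which starts at the origin with any diagonal $B$. Eliminations along the coordinate vectors $e_1,\dots,e_n$ first make $F=0$. The next $2N-1$ moves produce the diagonal matrix

$$B=\epsilon(2I+ae_1e_1^T),\qquad\|B\|\ge\beta^{n-1}N\epsilon. \tag{40}$$

A cycle has $2(n+2N-1)\le6N$ iterations. Its iterates and steps all have norm at most $6\epsilon$.

For (a), start from $x_0=0$ and $B_0=0$. Repeat the cycle with $(N,a)$ fixed, taking $\epsilon=1/\nu$ in the $\nu$th repetition. Let $m=2(n+2N-1)$. Any $m$ consecutive steps include all the coordinate directions, so (AS.4) holds with $c_3=1$. If cycle $\nu\ge2$ ends at the iterate with index $k+m+1$, then $\varepsilon_k\le6/(\nu-1)$. Now (37) follows from (40) and $N\ge m/6$.

For (b), use in the $\nu$th cycle a pair with $N_\nu\ge\max[n,2^\nu]$, and take $\epsilon=\nu/N_\nu$. Then $x_k\to0$ and, for $p>1$,

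$$\sum_k\|s_k\|^p\le\sum_\nu6N_\nu(6\nu/N_\nu)^p<\infty.$$

By (40), the matrix at the end of cycle $\nu$ has norm at least $\beta^{n-1}\nu$. □

Part (a) shows that neither the linear growth in $m$ in (32) nor the exponent $2(n-1)$ of $1/c_1$ in $\Gamma$ can be reduced. It also shows that exponential dependence on $n$ is unavoidable in a bound linear in $m$ when $c_1^2<\frac12$. Part (b) shows that (AS.5) cannot be replaced in Theorem 4 by (AS.3) together with summability of the higher powers of $\|s_k\|$.

The singularity of $H(0)$ plays no role in these examples. Adding $\frac12\|x\|^2$ to $f$ and $I$ to $B_0$ leaves all residuals and errors unchanged.

## 5. Conclusion

For functions with a Lipschitz Hessian, the safeguarded SR1 update retains each accepted secant equation up to an error proportional to the distance subsequently travelled. This gives an error bound that needs neither uniform linear independence nor the absence of skipping. The matrices converge along every path of finite length. Along Q-linearly convergent sequences, their error bound is within a constant factor of the best that the accepted data allow.

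The constants are worst-case ones, and are very large for the usual small values of $c_1$. The examples that attain their order use the freedom to choose the steps in Algorithm 1. We have not determined whether smaller constants hold for the steps of a particular line search or trust region method, nor how often such a method skips an update.
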